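# Optimal residual rates for a class of split variational inequality problems with Lipschitz quasi-pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the problem of finding a solution of a pseudomonotone variational inequality whose image under a bounded linear operator is a fixed point of an $L$-Lipschitz quasi-pseudocontractive mapping $S$, $L\ge1$, on an infinite-dimensional Hilbert space. Only evaluations of $S$ are counted. Suppose that the image $K$ of the solution set of the variational inequality is closed and contains a ball of radius $r\in[0,R]$ centred at a fixed point of norm at most $R$. We prove that the smallest residual which $N$ evaluations can guarantee, in the worst case over $K$ and $S$, is within absolute constant factors of
$$L\left(R\sqrt{\frac{L-1}{LN}}+\frac{R^2}{R\sqrt N+rN}\right),$$
for deterministic and randomized methods alike. In particular, even when $K$ is the whole space, the rate $1/N$ known for nonexpansive mappings survives only if $L-1=O(1/N)$. The lower bound comes from two explicit chains of scalar maps, and the upper bound from a self-adaptively restarted viscosity iteration. When $K$ is the whole space, $S$ is quasi-nonexpansive and $L>1$ is fixed, we also determine the asymptotic constant within a factor $\sqrt6$.

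**Keywords:** split variational inequality problem, quasi-pseudocontractive mappings, lower bounds, restart technique, inertial technique

**MSC 2020:** 47J25, 65K15, 65J15, 90C60

## 1 Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, $C\subset H_1$ a nonempty, closed and convex set, and $f:C\to H_1$ a mapping. We write $VI(C,f)$ for the set of all $x\in C$ such that
$$\langle fx,x'-x\rangle\ge0\qquad\forall x'\in C.\tag{1}$$
Censor et al. [1] linked two such problems by a bounded linear operator $A:H_1\to H_2$. Tian and Jiang [2] replaced the second one by a fixed point problem, which gives the following split variational inequality problem (SVIP):
$$\text{find }x\in VI(C,f)\text{ such that }Ax\in F(S).\tag{2}$$
Here $F(S)$ is the fixed point set of $S:H_2\to H_2$.

In [2] the mapping $S$ is nonexpansive. Ogwo et al. [3] allowed it to be strictly pseudocontractive, and Owolabi et al. [4] allowed it to be quasi-pseudocontractive. The last step rests on the Ishikawa-type operator
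$$T=(1-\eta)I+\eta S\big((1-\xi)I+\xi S\big).\tag{3}$$
Chang et al. [5] showed that $T$ is quasi-nonexpansive if $S$ is an $L$-Lipschitz quasi-pseudocontraction, $L\ge1$, and $0<\eta<\xi<1/(1+\sqrt{1+L^2})$. The algorithm of [4] combines $T$ with a Tseng step, a viscosity step and an inertial step. The inertial step is meant to speed up the method, but no rate is given.

The usual Fejér argument, applied to (3), bounds the best of $N$ residuals by a multiple of $L/\sqrt N$. This bound does not distinguish $L=1$ from a slightly larger $L$. For $L=1$ and no constraint, however, Halpern's iteration [6] is much faster. Sabach and Shtern [7] obtained the order $1/N$, and the exact value is known.

**Theorem 1.1** (Lieder [8], Park and Ryu [9]). *Let $S$ be nonexpansive with a fixed point of norm at most $R$. The iteration $y_0=0$, $y_{k+1}=\frac{k+1}{k+2}Sy_k$ satisfies $\|y_N-Sy_N\|\le2R/(N+1)$. In sufficiently high dimension, no deterministic method using $N$ evaluations has a smaller worst-case residual.*

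Jang and Ryu [10] showed that higher-order derivatives do not accelerate such problems. For general Lipschitz self-mappings there are exponential lower bounds [11], while Diakonikolas [12] showed that Halpern's iteration still reaches accuracy $\varepsilon$ if $L-1$ is small compared with $\varepsilon$ divided by the diameter of the domain.

Quasi-pseudocontractivity is the Minty condition for $I-S$. Under that condition, Anagnostides et al. [13] gave an algorithm whose cost is polynomial in the dimension. Closest to our upper bound is the inexact proximal point method of Liu et al. [14] for weakly monotone operators. Since $I-S$ is $(L-1)$-weakly monotone, their approach points to a cost of order $(L-1)\varepsilon^{-2}$, up to logarithms, for small $\varepsilon$ in the unconstrained problem. We know of no lower bound that describes the passage from $L=1$ to $L>1$.

In this article we determine how far the rate for SVIP (2) can be improved. We work in an infinite-dimensional $H_2$, assume that $K=A(VI(C,f))$ is closed, and count only evaluations of $S$. The results have the following features:

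1. We find the optimal worst-case residual up to absolute constants, simultaneously in $N$, in $L\ge1$, and in the depth $r$ of a fixed point inside $K$ (Theorem 5.5). The lower bound covers randomized methods.
2. For $1\le L\le2$, accuracy $\varepsilon\le R$ costs of the order of
$$\frac{R^2}{\varepsilon^2}\Big(L-1+\min\Big\{1,\frac\varepsilon r\Big\}\Big)$$
evaluations. Passing from the class of [2] to that of [3] only rescales the residual. For $r>0$, passing to the class of [4] with any fixed $L>1$ changes the exponent (Corollary 5.7).
3. The optimal order is attained by restarting a viscosity iteration built on (3) and the projection onto $K$. The algorithm needs none of $L$, $r$, $R$ and $N$, at the price of at most $\log_2L$ rejected iterations.
4. For $K=H_2$, quasi-nonexpansive $S$ and fixed $L>1$, an inertial iteration with a warm start is asymptotically within a factor $\sqrt6$ of the best possible method (Theorem 5.6).

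Section 2 collects definitions and lemmas. Section 3 describes the cost model and the algorithms, which are analyzed in Section 4. Section 5 contains the extremal examples and the main theorems, and Section 6 concludes. No convergence result of [2–4] is used.

## 2 Preliminaries

We write $B(q,r)$ for a closed ball, $P_K$ for the metric projection onto $K$, and $t_+=\max\{t,0\}$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

**Definition 2.1.** Let $S:H_2\to H_2$ have a fixed point, and let $\kappa\in[0,1]$. The mapping $S$ is called

(i) *$\kappa$-demicontractive* if $\|Sy-p\|^2\le\|y-p\|^2+\kappa\|y-Sy\|^2$ for all $y\in H_2$ and $p\in F(S)$, or equivalently,
$$2\langle y-Sy,y-p\rangle\ge(1-\kappa)\|y-Sy\|^2;\tag{4}$$

(ii) *quasi-nonexpansive* if (i) holds with $\kappa=0$, and *quasi-pseudocontractive* if it holds with $\kappa=1$;

(iii) *$\kappa$-strictly pseudocontractive*, for $\kappa<1$, if $\kappa I+(1-\kappa)S$ is nonexpansive.

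The mapping $I-S$ is *demiclosed at zero* if $y_k\rightharpoonup y$ and $y_k-Sy_k\to0$ imply $y\in F(S)$. By Browder's demiclosedness principle, this holds for every nonexpansive $S$. The mapping $f$ is *pseudomonotone* if $\langle fx,x'-x\rangle\ge0$ implies $\langle fx',x'-x\rangle\ge0$.

**Lemma 2.2** [15]. *If $f$ is continuous and pseudomonotone, then $VI(C,f)$ consists of the points $x\in C$ with $\langle fx',x'-x\rangle\ge0$ for all $x'\in C$. In particular, it is closed and convex.*

**Lemma 2.3.** *Let $K$ be closed and convex with $B(q,r)\subset K$, $r\ge0$. Then*
$$\|P_Ky-q\|^2\le\|y-q\|^2-2r\|y-P_Ky\|\qquad\forall y\in H_2.$$

**Proof.** Put $u=P_Ky$ and assume that $y\ne u$. The point $q+r(y-u)/\|y-u\|$ lies in $K$, so $\langle y-u,u-q\rangle\ge r\|y-u\|$. Now expand $\|(y-u)+(u-q)\|^2$. □

## 3 Proposed algorithms

Fix $L\ge1$, $\kappa\in[0,1]$, $R>0$ and $r\in[0,R]$. We impose the following conditions:

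- **(C1)** $H_2$ is separable and infinite-dimensional, $f$ is continuous and pseudomonotone, and $K=A(VI(C,f))$ is closed.
- **(C2)** $S$ is $L$-Lipschitz and $\kappa$-demicontractive, and $I-S$ is demiclosed at zero.
- **(C3)** There is $q\in F(S)$ with $\|q\|\le R$ and $B(q,r)\subset K$.

By Lemma 2.2, $K$ is convex, and it is automatically closed if $C$ is bounded. For $\kappa=1$, (C2) is the class of [4] with the Lipschitz hypothesis of [5]. For $r=0$, (C3) only says that (2) has a solution whose image has norm at most $R$.

**Definition 3.1.** An *$N$-evaluation method*, $N\ge1$, knows $A$, $C$, $f$ and all the above parameters. It evaluates $S$ at $N$ points of $H_2$ and returns a point $\hat y\in K$. Each of these points is a Borel function of a random seed and the earlier answers. We put
$$\mathcal E_N(K)=\inf_{\text{methods}}\ \sup_{S}\ \mathbb E\|\hat y-S\hat y\|,\qquad\mathcal E_N=\sup_K\mathcal E_N(K),$$
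where $S$ ranges over the mappings satisfying (C2) and (C3), and $K$ over the sets in (C1) that admit such a mapping.

Any $\hat x\in VI(C,f)$ with $A\hat x=\hat y$ solves (1) exactly and has split residual $\|\hat y-S\hat y\|$. If $A$ is any surjective operator, every nonempty closed convex $K$ arises from $C=A^{-1}(K)$ and $f=0$. Our lower bounds therefore hold for every surjective $A$.

We shall compare $\mathcal E_N$ with
$$\Phi_N=R\sqrt{\frac{L-1}{LN}}+\frac{R^2}{R\sqrt N+rN}.\tag{5}$$

---

**Algorithm 3.2**

**Step 0:** Choose $\xi=\xi_1\in[\frac1{4L},\frac14]$, for example $\xi_1=\frac14$. Set $y=P_K0$ and $(z,k,\pi)=(y,0,1)$.

**Step 1:** Compute $Sy$ and $v=S((1-\xi)y+\xi Sy)$. If $\|v-Sy\|>\frac12\|y-Sy\|$, the iteration is *rejected*: halve $\xi$, set $(z,k,\pi)=(y,0,1)$, and begin a new iteration at Step 1.

**Step 2:** Compute $u=P_KTy$, where $Ty=(1-\xi)y+\xi v$.

**Step 3:** If $k\ge1$, multiply $\pi$ by
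$$\mu=\max\Big\{1,\frac{\|u-u^-\|}{\|y-y^-\|}\Big\},\qquad\text{where }\tfrac00=1.$$
If now $\pi>2$, set $(z,k,\pi)=(y,0,1)$.

**Step 4:** Set $y^-=y$ and $u^-=u$. Replace $y$ by $\alpha_kz+(1-\alpha_k)u$, where $\alpha_k=\frac3{k+4}$. Increase $k$ by one and go to Step 1.

---

**Remark 3.3.**

(i) The operator $T$ is (3) with $\eta=\xi$. The number $\pi$ records the expansion observed since the anchor $z$ was last moved. Restarts of Halpern's iteration were used in [9,16] to exploit strong monotonicity or sharpness. Here they control expansion, and each run acts like an inexact proximal step as in [14].

(ii) If $\kappa<1$ is known, one may omit Step 1 and use $T=I-\frac{1-\kappa}2(I-S)$. We call this the *one-evaluation variant*.

(iii) The projection $P_K$ involves no evaluation of $S$, but it may be expensive. For $A=I$ and $f=0$ it is $P_C$.

The second algorithm is for $K=H_2$, $\kappa=0$ and $L>1$.

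---

**Algorithm 3.4**

**Step 0:** Put $\beta=L^{-2}$. Choose $y_0\in H_2$ and set $y_1=Sy_0$.

**Step 1:** For $k\ge1$, compute
$$y_{k+1}=y_k-\frac{1-\beta}3(y_k-Sy_k)+\beta(Sy_k-Sy_{k-1}).$$

---

This has the form of the fast Krasnosel'skiĭ–Mann iteration of Boţ and Nguyen [17], but with constant coefficients adapted to $L$.

## 4 Convergence analysis

Assume (C1)–(C3). Put $\theta=8L$ for Algorithm 3.2 and $\theta=2/(1-\kappa)$ for its one-evaluation variant. The first three results apply to both.

**Lemma 4.1.**

(i) *In Algorithm 3.2, $\xi\ge1/(4L)$ throughout. At most $\log_2(4L\xi_1)$ iterations are rejected, and none if $L\le2$.*

(ii) *In an accepted iteration, let $\nu=\|Ty-u\|$ and $0\le\sigma\le\|y-Sy\|/\theta$. Then*
$$\|u-q\|^2\le\|y-q\|^2-\sigma^2-2r\nu,\qquad\sigma\le\|y-u\|+\nu.\tag{6}$$

(iii) *If $L\le2$, then $P_KT$ is Lipschitz with constant $1+(L-1)/2$.*

**Proof.** (i) Since $\|v-Sy\|\le L\xi\|y-Sy\|$, a rejection requires $L\xi>1/2$. All three claims follow.

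(ii) Put $g=y-Sy$, $y'=y-\xi g$ and $h=y-v$. Then $Ty=y-\xi h$, $y'-Sy'=h-\xi g$ and $\|h-g\|\le\frac12\|g\|$. Applying (4) at $y$ and at $y'$, we obtain
$$\langle h,y-q\rangle=\xi\langle g,y-q\rangle+\langle h-\xi g,y'-q\rangle+\xi\langle h-\xi g,g\rangle\ge\xi\langle h,g\rangle-\xi^2\|g\|^2.$$
Moreover, $2\langle h,g\rangle\ge\|h\|^2+\frac34\|g\|^2$. Since $\frac1{4L}\le\xi\le\frac14$, it follows that
$$\|Ty-q\|^2\le\|y-q\|^2-\xi^2\big(\tfrac34-2\xi\big)\|g\|^2\le\|y-q\|^2-\sigma^2$$
and $\|y-Ty\|\ge\frac\xi2\|g\|\ge\sigma$.

For the variant, (4) gives $\|Ty-q\|^2\le\|y-q\|^2-\|y-Ty\|^2$, and $\|y-Ty\|\ge\sigma$ by definition. In both cases, Lemma 2.3 and the triangle inequality give (6).

(iii) The Lipschitz constant of $T$ is at most
$$1-\xi+\xi L(1-\xi+\xi L)=1+\xi(L-1)(1+\xi L)\le1+\tfrac38(L-1).$$
For the variant it is at most $1+\frac{1-\kappa}2(L-1)$. □

An *epoch* is a maximal run of accepted iterations in which Step 4 is executed with $k=0,1,2,\dots$ in turn. The anchor $z$ and the operator $T$ are fixed within an epoch, and each epoch starts at the point where the previous one ended.

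**Lemma 4.2.** *Let $y_0=z,y_1,\dots,y_n$ be produced by the first $n$ iterations of an epoch. Suppose that $\|y_k-Sy_k\|\ge\theta\sigma\ge0$ for $k<n$, and put $E=\|y_0-q\|^2-\|y_n-q\|^2$. Then*
$$n\sigma^2\le4E\qquad\text{and, if }r>0,\qquad n\sigma\le60\sqrt E+\frac{2E}r.\tag{7}$$

**Proof.** Write $u_k,\nu_k,\mu_k$ for the quantities of iteration $k$. Put $D_k=\|u_k-z\|$ and $w_k=\binom{k+3}3$. Then
$$(1-\alpha_k)w_{k+1}=w_k,\qquad\sum_{k<n}w_k=\frac n4w_n,\qquad w_n\ge\frac{n^3}6.$$
The identity for the squared norm of a convex combination gives
$$w_{k+1}\|y_{k+1}-q\|^2=(w_{k+1}-w_k)\|z-q\|^2+w_k\|u_k-q\|^2-w_k\alpha_kD_k^2.$$
Inserting (6) and summing, we get
$$\sum_{k<n}w_k\big(\sigma^2+2r\nu_k+\alpha_kD_k^2\big)\le w_nE.\tag{8}$$
This proves the first inequality in (7).

Next, we estimate $\Delta_k=\|y_{k+1}-y_k\|$ in the manner of [7]. We have $w_1\Delta_0=D_0$. For $1\le k<n$,
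$$y_{k+1}-y_k=(1-\alpha_k)(u_k-u_{k-1})+(\alpha_{k-1}-\alpha_k)(u_{k-1}-z),$$
and therefore
$$w_{k+1}\Delta_k\le\mu_kw_k\Delta_{k-1}+\frac{k+2}2D_{k-1}.$$
By Step 3, each $\mu_k\ge1$ and $\mu_1\cdots\mu_{n-1}\le2$. Hence
$$w_{k+1}\Delta_k\le2D_0+\sum_{j<k}(j+3)D_j.$$
Also, $\|y_k-u_k\|\le\Delta_k+\alpha_kD_k$ and $w_{k+1}\alpha_k=(k+2)(k+3)/2$. Summation yields
$$\sum_{k<n}w_{k+1}\|y_k-u_k\|\le2nD_0+\sum_{j<n}(j+3)\Big(n-\frac j2\Big)D_j\le n\sum_{j<n}c_jD_j,$$
where $c_0=5$ and $c_j=j+3$ for $j\ge1$. These numbers satisfy
$$c_j^2\le36w_j\alpha_j=\frac{18(j+1)(j+2)(j+3)}{j+4}.$$
By the Cauchy–Schwarz inequality and (8), $\sum_{j<n}c_jD_j\le6\sqrt{nw_nE}$.

Now multiply the second inequality of (6) by $w_k\le w_{k+1}$, sum over $k<n$, and use (8) once more. This gives
$$\frac n4w_n\sigma\le6n^{3/2}\sqrt{w_nE}+\frac{w_nE}{2r}.$$
Dividing by $w_n/4$ and using $24\sqrt6<60$ completes the proof. □

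**Theorem 4.3.** *Let $\varepsilon$ be the smallest residual $\|y-Sy\|$ in the first $M\ge1$ accepted iterations. Then $\varepsilon\le124\,\theta\,\Phi_M$.*

**Proof.** Put $\sigma=\varepsilon/\theta$, and let these iterations meet $J$ epochs. The corresponding decrements $E_1,\dots,E_J$ are nonnegative, and their sum is at most $\|P_K0-q\|^2\le R^2$. Summing (7) over the epochs, we obtain
$$\sigma\le\frac{2R}{\sqrt M}\qquad\text{and, if }r>0,\qquad M\sigma\le60R\sqrt J+\frac{2R^2}r.\tag{9}$$

**Case 1:** $L\ge2$ or $r\sqrt M\le R$. Then $\Phi_M\ge R/(2\sqrt M)$, and so $\sigma\le4\Phi_M$.

**Case 2:** $L<2$ and $r\sqrt M>R$. No iteration is rejected, so a completed epoch of length $n$ has $\mu_1\cdots\mu_n>2$. By Lemma 4.1(iii), $n(L-1)/2>\ln2>1/2$. Hence $J\le1+(L-1)M$. Since $r\le R$, (9) gives
$$\sigma\le60R\sqrt{\frac{L-1}M}+\frac{62R^2}{rM}\le124\Big(R\sqrt{\frac{L-1}{2M}}+\frac{R^2}{2rM}\Big)\le124\,\Phi_M.\qquad\square$$

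**Theorem 4.4.** *Let $S$ be quasi-nonexpansive and $L$-Lipschitz with $L>1$, and let $q\in F(S)$. Algorithm 3.4 satisfies*
$$\sum_{k\ge1}\|y_k-Sy_k\|^2\le6\,\frac{L^2-1}{L^2+1}\|y_0-q\|^2+\frac{3L^2}{L^2-1}\|y_0-Sy_0\|^2.$$

**Proof.** Put $b=1-\beta$ and $g_k=y_k-Sy_k$. For $k\ge1$, let
$$v_k=y_k-Sy_{k-1},\qquad s_k=y_k-y_{k-1},\qquad z_k=y_k+\frac\beta bv_k.$$
The iteration gives
$$z_{k+1}=z_k-\frac{g_k}3,\qquad v_{k+1}=\beta v_k+\frac{2b}3g_k,\qquad s_{k+1}=\beta(v_k-g_k)-\frac b3g_k.$$
Since $v_k-g_k=Sy_k-Sy_{k-1}$, the Lipschitz condition gives $\beta\|v_k-g_k\|^2\le\|s_k\|^2$. Together with (4), this yields
$$\begin{aligned}
b\big(\|z_{k+1}-q\|^2-\|z_k-q\|^2\big)&\le-\tfrac{2\beta}3\langle v_k,g_k\rangle-\tfrac{2b}9\|g_k\|^2,\\
b^{-1}\big(\|s_{k+1}\|^2-\|s_k\|^2\big)&\le-\beta\|v_k\|^2+\tfrac{4\beta}3\langle v_k,g_k\rangle+\big(\tfrac b9-\tfrac\beta3\big)\|g_k\|^2,\\
b^{-1}\big(\|v_{k+1}\|^2-\|v_k\|^2\big)&=-(1+\beta)\|v_k\|^2+\tfrac{4\beta}3\langle v_k,g_k\rangle+\tfrac{4b}9\|g_k\|^2.
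\end{aligned}$$
Add these relations with the weights $1$, $\frac{1+\beta}2$ and $-\frac\beta2$. All terms containing $v_k$ on the right cancel, and we obtain
$$W_{k+1}\le W_k-\frac{1+\beta}6\|g_k\|^2,\qquad W_k=b\|z_k-q\|^2+\frac{1+\beta}{2b}\|s_k\|^2-\frac\beta{2b}\|v_k\|^2.\tag{10}$$

We claim that $W_k\ge0$. Write $p=b(z_k-q)$, $s=s_k$ and $g=g_{k-1}$. Then $v_k=s+g$ and $b(y_{k-1}-q)=p-s-\beta g$. By (4),
$$-\langle s,g\rangle\ge-\langle p,g\rangle+\frac{1+\beta}2\|g\|^2.$$
Consequently,
$$bW_k=\|p\|^2+\tfrac12\|s\|^2-\beta\langle s,g\rangle-\tfrac\beta2\|g\|^2\ge\|p\|^2-\beta\langle p,g\rangle+\tfrac{\beta^2}2\|g\|^2\ge0.$$

Finally, $v_1=0$, $s_1=-g_0$ and $z_1=Sy_0$. Hence $W_1\le b\|y_0-q\|^2+\frac{1+\beta}{2b}\|g_0\|^2$, and summing (10) proves the theorem. □

## 5 Extremal examples and optimal rates

Shift operators are the standard hard instances for nonexpansive mappings; see [9]. We modify them in two ways. In the first example, every link of the chain amplifies its input and then saturates. In the second, the chain is closed into a cycle and driven by the constraint.

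Let $m\ge0$ be an integer, $n=m+N+1$, $\ell\ge1$ and $a>\tau>0$. Let $e_1,\dots,e_n$ be orthonormal in $H_2$, and put
$$q_i=a+(n-i)\tau,\qquad q=\sum_{i=1}^nq_ie_i.$$
The parameters will always be chosen so that $\|q\|\le R$. With $B=B(0,2R)$ and $t_i=\langle P_By,e_i\rangle$, define
$$Uy=\varphi_1(t_n)e_1+\sum_{i=2}^n\varphi_i(t_{i-1})e_i,\qquad\varphi_i(t)=\min\{q_i,\ \ell(t-\tau)_+\}\quad(i\ge2).\tag{11}$$
The two versions differ in the first link:

- *Open chain:* $m=0$ and $\varphi_1\equiv q_1$.
- *Closed chain:* $m\ge1$, $\ell=1$ and $\varphi_1(t)=\min\{q_1,\ (t-\tau)_++n\tau\}$.

**Lemma 5.1.** *In both versions, $U$ is $\ell$-Lipschitz and quasi-nonexpansive, $Uq=q$, $\|Uy\|\le R$ for all $y$, and $I-U$ is demiclosed at zero.*

**Proof.** Each $\varphi_i$ is $\ell$-Lipschitz with values in $[0,q_i]$, and each $t_i$ enters only one link. This gives the Lipschitz bound and the norm bound. Substitution gives $Uq=q$.

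The closed chain is nonexpansive, hence quasi-nonexpansive. For the open chain, a fixed point lies in $B$ and in the span of the $e_i$, and its coordinates are successively $q_1,q_2,\dots,q_n$. Thus $F(U)=\{q\}$. For $i\ge2$,
$$\min\{q_i,t-\tau\}\le\varphi_i(t)\le q_i,\qquad q_i+\tau=q_{i-1}.$$
Therefore $|\varphi_i(t)-q_i|\le|t-q_{i-1}|$, and $\|Uy-q\|\le\|P_By-q\|\le\|y-q\|$.

Finally, $U$ is continuous with relatively compact range. If $y_k\rightharpoonup y$ and $y_k-Uy_k\to0$, then a subsequence of $\{y_k\}$ converges strongly, and so $Uy=y$. □

The next lemma uses the random-frame argument of [18,19].

**Lemma 5.2.** *Fix $K$, the numerical parameters of (11), the vectors $e_1,\dots,e_m$, and $\gamma\in(0,1)$. For every $N$-evaluation method there are $e_{m+1},\dots,e_n$ such that the output $\hat y$ on $U$ satisfies $|\langle P_B\hat y,e_n\rangle|\le\tau$ with probability at least $1-\gamma$.*

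**Proof.** Choose $e_{m+1},\dots,e_n$ as a uniformly random orthonormal system in a $d$-dimensional subspace orthogonal to $e_1,\dots,e_m$. Consider an auxiliary run in which the $k$th query is answered by
$$U_ky=\varphi_1(0)e_1+\sum_{i=2}^{m+k}\varphi_i(t_{i-1})e_i.$$
Let $y^1,\dots,y^N$ be its queries and $y^{N+1}$ its output. The point $y^k$ depends only on the seed and on $e_1,\dots,e_{m+k-1}$. Conditionally on these, each $e_i$ with $i\ge m+k$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence
$$\mathbb E\langle P_By^k,e_i\rangle^2\le\frac{4R^2}{d-N}.$$
By Markov's inequality, with probability at least $1-4R^2(N+1)^2/(\tau^2(d-N))$ we have
$$|\langle P_By^k,e_i\rangle|\le\tau\qquad\text{for all }k\le N+1\text{ and }i\ge m+k.$$
On this event $U_ky^k=Uy^k$ for all $k\le N$, so by induction the auxiliary run is the true run. Take $d$ large, and then fix a suitable system by Fubini's theorem. □

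In the following examples, $t_i$ refers to $y=\hat y$, and $\rho\in\mathbb R^n$ has entries $\rho_i=t_i-\langle U\hat y,e_i\rangle$. Since $U\hat y\in B$,
$$\|\hat y-U\hat y\|\ge\|P_B\hat y-U\hat y\|\ge\|\rho\|.$$

**Example 5.3** (open chain). Let $K=H_2$, $n=N+1$ and $a=R/\sqrt n-n\tau$, with $\tau$ small. Then $\|q\|\le R$, and (C3) holds for every $r$.

Suppose that $t_n\le\tau$. Let $j$ be the largest index with $\langle U\hat y,e_j\rangle=q_j$; the index $1$ has this property. Then $t_j=q_j+\rho_j$. The later links are not saturated, so
$$t_i\ge\ell(t_{i-1}-\tau)+\rho_i\qquad(j<i\le n).$$
Multiplying by $\ell^{j-i}$ and summing, we obtain
$$\tau\ge\ell^{j-n}t_n\ge q_j-(n-j)\tau+\sum_{i=j}^n\ell^{j-i}\rho_i\ge a-\|\rho\|\Big(\sum_{k=0}^N\ell^{-2k}\Big)^{1/2}.$$
Apply Lemma 5.2 and let $\tau,\gamma\to0$. Over the open chains, every $N$-evaluation method has worst-case expected residual at least
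$$R\Big((N+1)\sum_{k=0}^N\ell^{-2k}\Big)^{-1/2}\ \ge\ R\max\Big\{\frac1{2N},\ \sqrt{\frac{1-\ell^{-2}}{2N}}\Big\}.\tag{12}$$

**Example 5.4** (closed chain). Let $r\le R/4$, and choose
$$m=\max\Big\{1,\Big\lceil\frac{16r^2(N+1)}{R^2}\Big\rceil\Big\},\qquad a=\frac R{2\sqrt{N+1}},\qquad\tau=\frac a{4n}.$$
Then $n\le2(N+1)$ and $q_i\le5a/4$, so $\|q\|\le R$. Let
$$K=\Big\{y\in B:\ \sum_{i=1}^m\langle y,e_i\rangle\ge\frac{ma}2\Big\}.$$
This set depends only on the vectors fixed in Lemma 5.2. Since $q_i\ge a$ and $r\le a\sqrt m/2$, we have $B(q,r)\subset K$.

Suppose that $\hat y\in K$ and $t_n\le\tau$. Then $\varphi_1(t_n)=a/4$, and
$$(t_1)_+\le\frac a4+|\rho_1|,\qquad(t_i)_+\le(t_{i-1})_++|\rho_i|\quad(i\ge2).$$
Some $i\le m$ has $t_i\ge a/2$. Hence $\sqrt m\,\|\rho\|\ge a/4$. Now use $\sqrt m\le1+4r\sqrt{N+1}/R$ and Lemma 5.2, with $\gamma\to0$. Over the closed chains, every $N$-evaluation method has worst-case expected residual at least
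$$\frac{R^2}{8\big(R\sqrt{N+1}+4r(N+1)\big)}\ \ge\ \frac{R^2}{64\,(R\sqrt N+rN)}.\tag{13}$$

We can now prove the main result. Put $\Lambda_\kappa=\min\{L,(1-\kappa)^{-1}\}$, with $\Lambda_1=L$.

**Theorem 5.5.** *Under (C1)–(C3), for all $N\ge1$, $L\ge1$, $\kappa\in[0,1]$ and $0\le r\le R$,*
$$\frac1{300}\,\Lambda_\kappa\Phi_N\le\mathcal E_N\le3000\,\Lambda_\kappa\Phi_N.$$
*The upper bound is attained by deterministic methods.*

**Proof.** For $N\ge2$, run $M=\lfloor N/2\rfloor\ge N/3$ iterations of Algorithm 3.2 with $\xi_1=1/(4L)$, and return the iterate with the smallest observed residual. No iteration is rejected. Theorem 4.3 bounds the residual by $992L\Phi_M\le2976L\Phi_N$. For $N=1$, the point $P_K0$ has residual at most $(1+L)R\le4L\Phi_1$. If $\kappa<1$, the one-evaluation variant gives the bound $248(1-\kappa)^{-1}\Phi_N$. This proves the upper estimate.

For the lower estimate, put
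$$\Lambda=\min\Big\{\frac{L+3}4,\frac1{1-\kappa}\Big\}\ge\max\Big\{1,\frac{\Lambda_\kappa}4\Big\},\qquad S=I-\Lambda(I-U).$$
Here $U$ is either an open chain with $\ell=(3L+1)/(L+3)$ or a closed chain. The Lipschitz constant of $S$ is at most $\Lambda(1+\ell)-1\le L$. Moreover, $F(S)=F(U)$, and for $p\in F(S)$,
$$2\langle y-Sy,y-p\rangle\ge\Lambda\|y-Uy\|^2=\Lambda^{-1}\|y-Sy\|^2\ge(1-\kappa)\|y-Sy\|^2.$$
By Lemma 5.1, $S$ satisfies (C2). An evaluation of $S$ is equivalent to one of $U$, and residuals are multiplied by $\Lambda$.

Let $\Phi'$ and $\Phi''$ be the two terms of (5). For the open chain,
$$1-\ell^{-2}=\frac{8(L^2-1)}{(3L+1)^2}\ge\frac89\cdot\frac{L-1}L,$$
so (12) gives $\mathcal E_N\ge\frac23\Lambda\Phi'$. If $r\le R/4$, then (13) gives $\mathcal E_N\ge\Lambda\Phi''/64$. If $r>R/4$, then $\Phi''\le4R/N$, and (12) gives $\mathcal E_N\ge\Lambda\Phi''/8$. Hence $\mathcal E_N\ge\Lambda\Phi_N/66\ge\Lambda_\kappa\Phi_N/264$. □

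The constants above have not been optimized. The next theorem shows that the open chain itself loses very little.

**Theorem 5.6.** *Let $\kappa=0$ and fix $L>1$. Then*
$$\sqrt{\frac{L^2-1}{L^2}}\le\liminf_{N\to\infty}\frac{\sqrt N\,\mathcal E_N(H_2)}R\le\limsup_{N\to\infty}\frac{\sqrt N\,\mathcal E_N(H_2)}R\le\sqrt{6\,\frac{L^2-1}{L^2+1}}.$$
*The ratio of the two outer bounds is less than $\sqrt6$ and tends to $\sqrt3$ as $L\downarrow1$.*

**Proof.** The first inequality follows from the left-hand side of (12) with $\ell=L$.

For the last one, perform $N_0=\lceil\sqrt N\rceil$ steps of $y\mapsto(y+Sy)/2$ from the origin. By (4), each step decreases $\|y-q\|^2$ by at least $\frac14\|y-Sy\|^2$. The evaluated point $y_0$ with the smallest residual therefore satisfies $\|y_0-q\|\le R$ and $\|y_0-Sy_0\|^2\le4R^2/N_0$. Spend the remaining evaluations on Algorithm 3.4 and return its best iterate. By Theorem 4.4,
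$$(N-N_0)\,\mathcal E_N(H_2)^2\le6\,\frac{L^2-1}{L^2+1}R^2+\frac{12L^2R^2}{(L^2-1)N_0}.$$
Now let $N\to\infty$. □

**Corollary 5.7.**

(i) *For $K=H_2$,*
$$\mathcal E_N(H_2)\asymp\Lambda_\kappa R\Big(\frac1N+\sqrt{\frac{L-1}{LN}}\Big).$$
*In particular, for $\kappa=1$ this is $O(R/N)$ if and only if $L-1=O(1/N)$.*

(ii) *For $1\le L\le2$ and $0<\varepsilon\le R$, the least $N\ge1$ with $\mathcal E_N\le\varepsilon$ satisfies*
$$N\asymp\frac{R^2}{\varepsilon^2}\Big(L-1+\min\Big\{1,\frac\varepsilon r\Big\}\Big),$$
*where the minimum is $1$ if $r=0$.*

(iii) *If (C2) is replaced by the assumption that $S$ is $\kappa$-strictly pseudocontractive, $\kappa<1$, then the optimal worst-case residual is*
$$\asymp\frac1{1-\kappa}\cdot\frac{R^2}{R\sqrt N+rN}.$$

**Proof.** For (i), use the upper bound of Theorem 5.5 with $r=R$, and the lower bound given by the open chain in its proof.

For (ii), note that $\Lambda_\kappa\asymp1$ and that the second term of (5) is comparable to $\min\{R/\sqrt N,\ R^2/(rN)\}$. Then solve for $N$.

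For (iii), the map $S\mapsto\kappa I+(1-\kappa)S$ is a bijection from this class onto the nonexpansive mappings with a fixed point. It preserves fixed points and multiplies residuals by $1-\kappa$. Apply Theorem 5.5 with $L=1$. □

**Remark 5.8.** Algorithm 3.1 of [4] evaluates $S$ twice per iteration. For surjective $A$, $C=H_1$ and $f=0$, it is a method in the sense of Definition 3.1. Whatever parameters are fixed for it, its worst-case residual after $n$ iterations, over the class (C2) with $\kappa=1$, is at least an absolute multiple of $R\sqrt{L(L-1)/n}$. Thus, for fixed $L>1$, no inertial rule can improve the worst-case exponent $1/2$.

## 6 Conclusion

We have determined, up to absolute constants, the worst-case number of evaluations of a Lipschitz quasi-pseudocontraction needed to solve SVIP (2) approximately under (C1)–(C3). Acceleration beyond $N^{-1/2}$ is limited by two quantities: the excess $L-1$ of the Lipschitz constant, and the depth $r$ of a fixed point in the image of the solution set.

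The results concern the residual, with a hard mapping that depends on $N$ and on the method. They do not account for the cost of $f$, $A$ and the projections, and we make no claim about convergence of the iterates. The exact asymptotic constant in Theorem 5.6 remains open.

## References

[1] Y. Censor, A. Gibali, and S. Reich, *Algorithms for the split variational inequality problem*, Numer. Algorithms **59** (2012), 301–323.

[2] M. Tian and B. N. Jiang, *Weak convergence theorem for a class of split variational inequality problems and applications in Hilbert space*, J. Inequal. Appl. **2017** (2017), 123.

[3] G. N. Ogwo, C. Izuchukwu, and O. T. Mewomo, *A modified extragradient algorithm for a certain class of split pseudo-monotone variational inequality problem*, Numer. Algebra Control Optim. **12** (2022), 373–393.

[4] A. O.-E. Owolabi, T. O. Alakoya, and O. T. Mewomo, *A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems*, Open Math. **21** (2023), DOI: 10.1515/math-2022-0571.

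[5] S.-S. Chang, L. Wang, and L. J. Qin, *Split equality fixed point problem for quasi-pseudo-contractive mappings with applications*, Fixed Point Theory Appl. **2015** (2015), 208.

[6] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. **73** (1967), 957–961.

[7] S. Sabach and S. Shtern, *A first order method for solving convex bilevel optimization problems*, SIAM J. Optim. **27** (2017), 640–660.

[8] F. Lieder, *On the convergence rate of the Halpern-iteration*, Optim. Lett. **15** (2021), 405–418.

[9] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, Proc. International Conference on Machine Learning, 2022.

[10] U. Jang and E. K. Ryu, *Higher-order derivatives do not accelerate the computation of fixed points*, arXiv:2607.05947.

[11] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, *Exponential lower bounds for finding Brouwer fixed points*, J. Complexity **5** (1989), 379–416.

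[12] J. Diakonikolas, *Pushing the complexity boundaries of fixed-point equations: adaptation to contraction and controlled expansion*, arXiv:2506.17698.

[13] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, *A polynomial-time algorithm for variational inequalities under the Minty condition*, arXiv:2504.03432.

[14] M. Liu, H. Rafique, Q. Lin, and T. Yang, *First-order convergence theory for weakly-convex-weakly-concave min-max problems*, J. Mach. Learn. Res. **22** (2021).

[15] R. W. Cottle and J. C. Yao, *Pseudo-monotone complementarity problems in Hilbert space*, J. Optim. Theory Appl. **75** (1992), 281–295.

[16] J. Diakonikolas, *Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities*, Proc. Conference on Learning Theory, 2020.

[17] R. I. Boţ and D.-K. Nguyen, *Fast Krasnosel'skiĭ–Mann algorithm with a convergence rate of the fixed point iteration of $o(1/k)$*, SIAM J. Numer. Anal. **61** (2023), 2813–2843.

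[18] B. Woodworth and N. Srebro, *Lower bound for randomized first order convex optimization*, arXiv:1709.03594.

[19] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Program. **184** (2020), 71–120.
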